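# Objective Sampling in Direction-oriented Multi-objective Learning: Optimal Algorithms and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective gradient methods keep tasks from being sacrificed during training, and they pay for this by differentiating all $K$ objectives. Xiao, Ban and Ji introduced a regularizer of strength $\lambda$ that interpolates between multiple gradient descent and descent on a target loss. They also proposed sampling the objectives to reduce the cost. We determine how many objectives have to be sampled.

Suppose a method must reach an $\epsilon$-stationary point while no regularized task loss rises by more than $h$ over any part of its trajectory. For $\ell$-smooth nonconvex objectives and small $\epsilon$, the minimax number of stochastic task gradients is, up to logarithms, the cost of single-task SGD multiplied by
$$1+\frac{K}{(1+\lambda)^2\,(1+\lambda+\ell h/\epsilon)}.$$
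Exact conflict avoidance thus costs a full factor of $K$ when $\lambda$ is bounded, and only a logarithm once $\lambda\gtrsim K^{1/3}$. For $h=0$ and polynomially many objectives, our bounds match up to constants. The factor $1+K/(1+\lambda)^3$ is also the price of a small relative distance to the conflict-avoidant direction. Under mean-square smoothness, the price of exact conflict avoidance becomes $1+K/(1+\lambda)^2$. The lower bounds hold for all randomized algorithms.

## 1 Introduction

Multi-task learning trains one model on several losses at once. We study the stochastic multi-objective optimization (MOO) problem
$$\min_{\theta\in\mathbb R^m}\ \big(L_1(\theta),\dots,L_K(\theta)\big),\qquad L_i(\theta)=\mathbb E_\xi[L_i(\theta;\xi)].$$
The multiple gradient descent algorithm (MGDA) (Désidéri, 2012) moves along a conflict-avoidant (CA) direction, which improves every objective. Xiao et al. (2023) tilt this direction toward a target loss $L_0$ with a coefficient $\lambda\ge0$. Their algorithm, SDMGrad, comes with two guarantees. It needs about $\epsilon^{-6}$ samples if its updates must stay close to the CA direction, and $\epsilon^{-2}$ samples otherwise. Its variant SDMGrad-OS samples about $n$ of the $K$ objectives in each update.

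These results do not say whether objective sampling reduces the total work. The bounds worsen as $n$ shrinks, and the best $n$ has remained unidentified (Tutorial, 2027). Nor do they show that the regularizer makes conflict avoidance any cheaper.

Pareto stationarity alone cannot settle these questions, since SGD on any one objective already attains it. The distinctive guarantee of a multi-objective method concerns the other objectives during training. We therefore ask how many task gradients it takes to reach stationarity while protecting every objective along the way.

| Algorithm | Guarantee during training | Total task gradients | Matching lower bound |
|---|---|---|---|
| SDMGrad (Xiao et al., 2023) | CA distance $\widetilde O(\epsilon)$ | $\widetilde O(K^4\epsilon^{-6})$ | – |
| SDMGrad, one inner step | CA distance $O(1)$ | $O(K^3\epsilon^{-2})$ | – |
| Zhang et al. (2025) | CA distance $O(\sqrt\epsilon)$ | $O(\epsilon^{-17/2})$, fixed $K$ | – |
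| Huang and Chen (2026) | CA distance $O(t^{-1/4})$ at step $t$ | $\widetilde O(\epsilon^{-2})$, $K=2$ | – |
| Chayti et al. (2026) | average CA distance $O(\sqrt\epsilon)$ | $O(K\epsilon^{-2})$ | – |
| **LDMGrad** (Theorem 1) | zero setback, small relative CA distance | $\widetilde O\big((1+\frac{K}{(1+\lambda)^3})\epsilon^{-2}\big)$ | ✓ |
| **HDMGrad** (Theorem 2) | setback at most $h$, for $h\gtrsim(1+\lambda)\epsilon$ | $\widetilde O\big(\epsilon^{-2}+\frac{K}{(1+\lambda)^2\epsilon h}\big)$ | ✓ |

*Table 1: Cost of making the squared stationarity measure at most a small $\epsilon$. The setback is the largest rise of a regularized loss (Definition 1). The rows have different assumptions and guarantees.*

### 1.1 Our Contributions

**Minimax complexity.** We determine the joint dependence on $K$, $\lambda$, $\epsilon$ and the allowed setback $h$ (Theorem 4). For $h=0$ and bounded $\lambda$, no scheme for sampling or reusing gradients removes the factor $K$. The regularizer reduces this factor at a cubic rate. A setback of order $K\epsilon/\ell$ removes it even for MGDA.

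**Optimal algorithms.** LDMGrad keeps coarse task gradients and refreshes them rarely. With high probability, it decreases every regularized loss along its entire trajectory. HDMGrad has a single loop, batch size one and $O(m+K)$ memory. Together they attain the whole trade-off.

**A lower bound in the plane.** We construct three obstacles. Each can be passed by common descent, but no path passes all three that way. A method must therefore keep testing the tasks to learn which obstacle is present. The bound holds even if the gradient of any weighted sum of losses has unit cost and data may be reused.

**CA distance and variance reduction.** We also obtain bounds, tight up to logarithms, for a relative form of the CA distance (Theorem 5) and for mean-square smooth losses (Theorem 6).

## 2 Related Works

**Stochastic MOO.** The direction-oriented formulation is due to Xiao et al. (2023), who built on CAGrad (Liu et al., 2021). MoCo (Fernando et al., 2023) tracks each task gradient, and Chen et al. (2023) study the trade-off between optimization and CA distance. Zhang et al. (2025) and Huang and Chen (2026) bound the CA distance at individual iterations. Chayti et al. (2026) use entropic weights and $K$ gradients per step. They observe that a fixed scalarization also achieves a small average CA distance. Zhuo et al. (2026) reach stationarity at rate $\epsilon^{-3/2}$ for fixed $K$ by variance reduction.

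**Many objectives.** Oliveira and Takahashi (2021) study incremental descent, and note that ignoring all but one objective suffices for stationarity. PSMGD (Xu et al., 2025) recomputes its weights periodically and reaches stationarity with a number of backpropagations independent of $K$. Theorem 3 shows that such a count is incompatible with monotone task losses in the worst case. The lower bounds of Sampaio (2025) concern deterministic methods and stationarity alone.

**Techniques.** HDMGrad combines three known ideas. The first is the online-to-nonconvex conversion of Cutkosky et al. (2023). The second is the game between sampled, clipped multiplicative weights and online gradient ascent in Clarkson et al. (2012). The third is fixed share (Herbster and Warmuth, 1998), which Kaur et al. (2026) apply to multi-objective online prediction. Our gradient estimators are clipped means (Catoni and Giulini, 2018) and SPIDER (Fang et al., 2018). The change-of-measure step follows the literature on adaptive sensing and bandits (Arias-Castro et al., 2013; Kaufmann et al., 2016).

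## 3 Preliminaries

### 3.1 The Direction-oriented Formulation

Fix a probability vector $\widetilde w$ and put $L_0=\sum_i\widetilde w_iL_i$. Write $g_i=\nabla L_i$ for $0\le i\le K$, and set
$$\rho=\frac1{1+\lambda},\qquad F_i=\rho\,(L_i+\lambda L_0)=\rho L_i+(1-\rho)L_0 .$$
We call the $F_i$ the *regularized losses*. They satisfy $\sum_i\widetilde w_iF_i=L_0$.

Let $D(\theta)$ be the minimum-norm point of $\operatorname{conv}\{\nabla F_i(\theta):i\in[K]\}$. This is the direction $g_{w_\lambda^*}+\lambda g_0$ of Xiao et al. (2023), divided by $1+\lambda$ as in their implementation. A point is **$\epsilon$-stationary** if $\|D(\theta)\|^2\le\epsilon$. Since $D$ is a convex combination of the task gradients, such a point is $\epsilon$-accurate Pareto stationary.

### 3.2 Measuring Conflict

We have $\langle\nabla F_i,D\rangle\ge\|D\|^2$ for every $i$. Exact descent along $D$ with step size at most $1/\ell$ therefore never increases any $F_i$. Our first measure records how far a method falls short of this.

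**Definition 1 (Setback).** The trajectory $\gamma$ of a method is the polygonal path through its iterates. Its setback is
$$\max_{i\in[K]}\ \sup_{s\le t}\ \big[F_i(\gamma(t))-F_i(\gamma(s))\big].$$

For $\lambda=0$, zero setback means that no task loss ever rises. For $\lambda>0$, it means that no task ever loses more than $\lambda$ times what the target gains over the same period. The segments are included so that a method cannot hide its path by reporting one long jump.

Our second measure concerns updates of the form $\theta_{t+1}=\theta_t-\alpha_t\widehat d_t$. Let $\mathbb E_t$ denote conditional expectation in any filtration to which $\theta_t$ and $\alpha_t\ge0$ are adapted.

**Definition 2 (Accurate steps).** Step $t$ is $\kappa$-accurate if $\alpha_t=0$, or if
$$\|\mathbb E_t\widehat d_t-D(\theta_t)\|\le\kappa\|D(\theta_t)\|\quad\text{and}\quad \ell\alpha_t\,\mathbb E_t\|\widehat d_t\|^2\le\|D(\theta_t)\|^2 .$$

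The first quantity is the CA distance, and the second condition is the usual step-size restriction. The descent argument for SDMGrad controls these same two quantities. If the filtration includes $\widehat d_t$, the conditions are pathwise.

## 4 Our Method

Throughout, $\eta=\sqrt\epsilon$. The map $\Pi(v)=v/\max\{1,\|v\|\}$ projects a vector or scalar onto the unit ball.

### 4.1 Lazy Direction-oriented Descent (LDMGrad)

Apart from its share in the target, task $i$ enters $\nabla F_i$ with weight $\rho$. Its gradient can thus be estimated $1/\rho$ times less accurately than $g_0$, which multiplies the batch size by $\rho^2$. The estimate also stays valid $1/\rho$ times longer, which gives the third power of $\rho$. The estimators are specified in Lemma 2.

**Algorithm 1 (LDMGrad).** For $t=0,\dots,T-1$:

1. Compute an estimate $\widehat g_0$ of $g_0(\theta_t)$ to accuracy $r$, using tasks drawn from $\widetilde w$.
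2. If $t$ is a multiple of $\lceil1+\lambda\rceil$, compute an estimate $\widehat g_i$ of each $g_i(\theta_t)$ to accuracy $r/\rho$. Otherwise keep the old estimates.
3. Let $\widehat d_t$ be the minimum-norm point of $\operatorname{conv}\{\rho\widehat g_i+(1-\rho)\widehat g_0:i\in[K]\}$.
4. If $\|\widehat d_t\|\le\eta/2$, stop. Otherwise set $\theta_{t+1}=\theta_t-\frac r\ell\,\widehat d_t/\|\widehat d_t\|$.

### 4.2 Hedged Descent with Objective Sampling (HDMGrad)

When a setback is allowed, a method can wait until a task has been harmed before reacting. HDMGrad checks a random subset of tasks and raises the weights of those that its current direction harms.

**Algorithm 2 (HDMGrad).** Set $u_0=0$ and $w_0=(1/K,\dots,1/K)$. For $t=0,\dots,T-1$:

1. Draw a task $I\sim\rho w_t+(1-\rho)\widetilde w$ and data $\zeta$. Set $X_t=\Pi(\mu g_I(\theta_t;\zeta))$.
2. Select each task $i$ with probability $q$. If it is selected, draw data $\xi$ and set $z_{t,i}=-\Pi\big(\frac\mu\rho\langle g_i(\theta_t;\xi),u_t\rangle\big)$. Otherwise set $z_{t,i}=0$.
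3. Update
$$\theta_{t+1}=\theta_t-\alpha u_t,\qquad u_{t+1}=\Pi(u_t+X_t),\qquad w_{t+1,i}=\Big(1-\frac1T\Big)\frac{w_{t,i}e^{z_{t,i}}}{\sum_kw_{t,k}e^{z_{t,k}}}+\frac1{KT}.$$
4. At the end of each block of $S$ iterations, stop if the sum of the $X_t$ in that block has norm at most $S\mu\eta/2$.

## 5 Main results

### 5.1 Definitions and Assumptions

**Assumption 1.** Each $g_i$ is $\ell$-Lipschitz, and $L_0(\theta_0)-\inf L_0\le\Delta$.

**Assumption 2.** For all $i$ and $\theta$, $\mathbb E\,g_i(\theta;\xi)=g_i(\theta)$ and $\mathbb E\|g_i(\theta;\xi)\|^2\le V$.

The bounded-variance and bounded-gradient conditions of Xiao et al. (2023) imply Assumption 2 with $V=\max_i\sigma_i^2+C_g^2$.

A *query* returns $g_i(\theta;\xi)$ for one task, at any point, with fresh data. A *strong query* returns $\sum_iv_ig_i(\theta;\xi)$ for any $v\in\mathbb R^K$, with fresh or previously used data. Query points need not lie on the trajectory.

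**Definition 3.** A method is *$(\epsilon,h,p)$-correct* if, on every instance satisfying Assumptions 1–2, with probability at least $1-p$ its trajectory has setback at most $h$ and ends at an $\epsilon$-stationary point. Its *cost* is its worst-case expected number of queries. Let $N^*(\epsilon,h,p)$ be the infimum of the cost over all such randomized methods.

All theorems are stated under Assumptions 1–2, for arbitrary $K$, $\lambda$ and $\widetilde w$, in the regime
$$\ell\Delta\le V,\qquad \epsilon\le c_0\rho^2\ell\Delta,\qquad 0\le h\le c_0\Delta,\qquad 0<p\le1/10. \tag{1}$$
Here $c_0$ is a small absolute constant. We write
$$N_0=\ell\Delta V/\epsilon^2$$
for the sample complexity of single-task SGD. A tilde hides factors of $\log(KV/(\epsilon p))$.

### 5.2 Convergence Analysis with Nonconvex Objectives

**Theorem 1 (LDMGrad).** Fix $\kappa\in(0,1]$. Set $r=\kappa^2\eta/25$, $T=\lceil5\ell\Delta/(r\eta)\rceil$ and $\Lambda=\log(8KT/p)$. With probability at least $1-p$, LDMGrad stops at an $\epsilon$-stationary point, has zero setback, and takes only pathwise $\kappa$-accurate steps. Its cost is
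$$O\big(\kappa^{-6}(1+K\rho^3)N_0\Lambda\big).$$

A positive setback permits fewer queries and less memory.

**Theorem 2 (HDMGrad).** Let $\Lambda=C\log(KV/(\epsilon p))$ for a large absolute constant $C$, and set
$$q=\frac{\rho^2}{1+\ell h/\epsilon},\quad \mu=\frac{\eta}{32V},\quad S=\Big\lceil\frac{64\Lambda}{\mu\eta}\Big\rceil,\quad \alpha=\frac{\eta}{80\ell S},\quad T=S\Big\lceil\frac{500\ell\Delta}{\epsilon}\Big\rceil .$$
The cost of HDMGrad is $O((1+Kq)N_0\Lambda)$. If $h\ge\epsilon/\ell$, it is $(\epsilon,h,p)$-correct. If $h=0$, the method that reports only $\theta_0,\theta_{10S},\theta_{20S},\dots$ is $(\epsilon,0,p)$-correct.

For bounded $\lambda$, the last statement matches the cost in Theorem 1 up to logarithms, without storing $K$ gradients.

### 5.3 Matching Lower Bounds

The lower bounds rest on the following obstacles.

**Proposition 1.** There are functions $U_0,U_1,U_2$ of $(x,y)\in\mathbb R^2$ with these properties.

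(a) Each vanishes for $|x|\ge43$. Moreover $|U_\phi|\le18$, $\|\nabla U_\phi\|\le19$, and $\nabla U_\phi$ is $30$-Lipschitz.

(b) $\|\nabla(-x+tU_\phi)\|\ge1/2$ everywhere, for every $\phi$ and every $t\in[0,1]$.

(c) $-x+\frac13\sum_\phi U_\phi$ is a $4$-Lipschitz function of $x$ alone. It is larger by $1$ at $x=0$ than at $x=-1$.

By (b), the objectives $-x$ and $-x+U_\phi$ always have a common descent direction, so a method may not stop at the obstacle. By (c), every path across it suffers a setback for some $\phi$. Hiding obstacles in unknown tasks at unknown places gives the next theorem.

**Theorem 3 (Lower bound).** Let $\bar M=\Delta/(h+(1+\lambda)\epsilon/\ell)$. Every $(\epsilon,h,p)$-correct method has cost
$$\Omega\Big(\frac{K\rho^2V}{\epsilon}\,\bar M\log\frac{\bar M}p\Big).$$
This holds already for $m=2$, and even with strong queries.

Combining the bounds yields our main result.

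**Theorem 4 (Minimax complexity).**
$$N^*(\epsilon,h,p)=\widetilde\Theta(n^*N_0),\qquad n^*=1+\frac{K}{(1+\lambda)^2(1+\lambda+\ell h/\epsilon)} .$$
If $K$ is at most a fixed power of $\ell\Delta/\epsilon$, then
$$N^*(\epsilon,0,p)=\Theta\Big(\Big(1+\frac K{(1+\lambda)^3}\Big)\frac{\ell\Delta V}{\epsilon^2}\log\frac{\ell\Delta}{\epsilon p}\Big).$$

Spread over the $N_0$ iterations of SGD, $n^*$ is the necessary and sufficient number of objectives per iteration, up to logarithms. It is of order $K$ when $\lambda=O(1)$ and $h=O(\epsilon/\ell)$. It is of order one exactly when $1+\lambda\gtrsim K^{1/3}$ or $h\gtrsim K\epsilon/((1+\lambda)^2\ell)$.

### 5.4 CA Distance and Variance Reduction

Definition 2 may be satisfied in conditional expectation only, with individual steps that harm some tasks. This does not lower the price.

**Theorem 5 (CA distance).** Let $\kappa\le1/160$. Suppose that on every instance, with probability at least $9/10$, a method reaches an $\epsilon$-stationary iterate and all its earlier steps are $\kappa$-accurate. Then its cost is $\Omega((1+K\rho^3)N_0)$, even with strong queries.

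For constant $\kappa$, Theorem 1 matches this up to a logarithm. Finally, we consider the standard assumption for variance reduction.

**Theorem 6 (Mean-square smoothness).** Restrict to instances with
$$\mathbb E\|g_i(\theta;\xi)-g_i(\theta';\xi)\|^2\le\ell^2\|\theta-\theta'\|^2,$$
and allow data to be reused. If also $\epsilon V\le c_0\ell^2\Delta^2$, the minimax cost for $h=0$ is
$$\widetilde\Theta\Big(\Big(1+\frac K{(1+\lambda)^2}\Big)\frac{\ell\Delta\sqrt V}{\epsilon^{3/2}}\Big).$$

## 6 Conclusion

We have determined when objective sampling saves work in direction-oriented MOO, and by how much. In the worst case, any saving must come from the regularizer or from tolerating a setback. Three questions remain outside these results: the sharp dependence on $\kappa$ as $\kappa\to0$, the mean-square smooth case with $h>0$, and the model in which all $K$ losses on a shared minibatch have unit cost, as in FAMO (Liu et al., 2023). We have not evaluated the algorithms experimentally.

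# Supplementary Materials

## A Notations and Tools for the Proofs

The letter $c$ denotes a positive absolute constant that may change between lines. We write $\mathrm{kl}$ for binary relative entropy. If $d$ is the minimum-norm point of a convex set, then $\langle v,d\rangle\ge\|d\|^2$ for every $v$ in that set. We also use three published results.

**Fact 1** (Bernstein form of Pinelis, 1994, Theorem 3.4). Let $Z_t$ be martingale differences in a Euclidean space, with $\|Z_t\|\le2$ and $\sum_t\mathbb E_t\|Z_t\|^2\le v$. Then $\mathbb P(\|\sum_tZ_t\|\ge x)\le2\exp(-x^2/(2v+4x/3))$.

**Fact 2** (Dubins and Savage, 1965). For a real adapted sequence $Z_t$ with finite conditional variances, and $\nu,x>0$,
$$\mathbb P\Big(\exists n:\ \sum_{t<n}\big(Z_t-\mathbb E_tZ_t-\nu\operatorname{Var}_tZ_t\big)\ge x\Big)\le\frac1{1+\nu x}.$$

**Fact 3** (Arjevani et al., 2023, Theorem 3). Let $\delta\le c\sqrt{\ell'\Delta}$. There is a distribution over $\ell'$-smooth functions $f$ with $f(0)-\inf f\le\Delta$, together with an oracle returning exact values and unbiased gradients of variance at most $\sigma^2$, such that every randomized algorithm needs $c\,\ell'\Delta\sigma^2/\delta^4$ queries to achieve $\mathbb E\|\nabla f\|\le\delta$.

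## B Detailed proofs for the convergence analysis

We begin with two auxiliary lemmas.

**Lemma 1.** Let $X_t$ be adapted and $y_t$ predictable, with
$$\|X_t\|\le1,\qquad \mathbb E_t\|X_t\|^2\le s,\qquad \|\mathbb E_tX_t-y_t\|\le s/4 .$$
These conditions hold for $X_t=\Pi(Y_t)$ and $y_t=\mathbb E_tY_t$ whenever $\mathbb E_t\|Y_t\|^2\le s$. Let $Z_t\in[0,1]$ be adapted with $\mathbb E_tZ_t\le s$. On a fixed interval of $n$ indices, each of the bounds
$$\Big\|\sum(X_t-y_t)\Big\|\le ns+2\Lambda,\qquad \sum Z_t\le2ns+2\Lambda$$
holds with probability at least $1-2e^{-\Lambda}$.

*Proof.* The claim about $\Pi$ follows from $\|Y-\Pi(Y)\|=(\|Y\|-1)_+\le\|Y\|^2/4$. By Fact 1, with the stated probability,
$$\Big\|\sum(X_t-\mathbb E_tX_t)\Big\|\le\sqrt{2ns\Lambda}+\tfrac43\Lambda\le\tfrac34ns+2\Lambda .$$
Adding the bias $ns/4$ gives the first bound. The second follows by taking $X_t=Z_t$ and $y_t=\mathbb E_tZ_t$. ∎

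**Lemma 2.** Let $0<r\le\sqrt V$ and $\Lambda\ge1$. Given unbiased stochastic gradients with second moment at most $V$, one can estimate the gradient at $n$ adaptively chosen points with $O(n\Lambda V/r^2)$ queries. Each estimate has error at most $r$ with probability at least $1-4e^{-\Lambda}$.

Under the mean-square smoothness of Theorem 6, if consecutive points are within distance $2r/\ell$, then $O(\Lambda V/r^2+n\Lambda\sqrt V/r)$ queries suffice.

*Proof.* From $B$ fresh gradients $Y_k$, form $\frac1{\nu B}\sum_k\Pi(\nu Y_k)$. By Lemma 1, its error is at most $\nu V+2\Lambda/(\nu B)$, except with probability $2e^{-\Lambda}$. This is at most $r/2$ for $\nu=r/(4V)$ and $B=\lceil32\Lambda V/r^2\rceil$.

For the second claim, use this estimator only at every $Q$-th point, where $Q=\lceil\sqrt V/r\rceil$. At the other points, add $\frac1{\nu'B'}\sum_{k\le B'}\Pi(\nu'Y'_k)$ to the previous estimate. Here $Y_k'$ is the difference of the gradients at the current and previous points on one fresh sample, so its second moment is at most $4r^2$.

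Apply Lemma 1 to all differences since the last restart. Except with probability $2e^{-\Lambda}$, their total error is at most $4Q\nu'r^2+2\Lambda/(\nu'B')$. This is at most $r/2$ for $\nu'=1/(16Qr)$ and $B'=\lceil128Q\Lambda\rceil$. The number of queries is at most $(1+n/Q)B+2nB'$. ∎

### B.1 Proof of Theorem 1

For $I\sim\widetilde w$, the vector $g_I(\theta;\xi)$ is unbiased for $g_0(\theta)$ and has second moment at most $V$. Also $r/\rho\le\sqrt V$ by (1). Lemma 2 therefore applies to all the estimates, of which there are at most $2KT$. With probability at least $1-p$, they all have their stated accuracy. We work on this event.

A stored $\widehat g_i$ was computed within distance $r/(\rho\ell)$ of $\theta_t$. Its error at $\theta_t$ is thus at most $2r/\rho$, and
$$\|\rho\widehat g_i+(1-\rho)\widehat g_0-\nabla F_i(\theta_t)\|\le3r\quad\text{for all }i. \tag{2}$$
Write $D=D(\theta_t)$ and $\widehat d=\widehat d_t$. By (2), their norms differ by at most $3r$. If the algorithm stops, then $\|D\|\le\eta/2+3r\le\eta$.

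**Setback.** Suppose it does not stop at time $t$. At every point $\theta$ of the next segment, (2) and smoothness give
$$\langle\nabla F_i(\theta),\widehat d/\|\widehat d\|\rangle\ge\|\widehat d\|-4r\ge\eta/4 .$$
So every $F_i$ decreases throughout the segment, by at least $r\eta/(4\ell)$ in total. The same holds for $L_0=\sum_i\widetilde w_iF_i$. Since $T$ such steps would decrease $L_0$ by more than $\Delta$, the algorithm stops.

**Accuracy.** By (2) and the two minimum-norm conditions,
$$\langle D,\widehat d\rangle\ge\|\widehat d\|^2-3r\|\widehat d\|,\qquad \langle D,\widehat d\rangle\ge\|D\|^2-3r\|D\| .$$
When a step is taken, $\|D\|\ge\eta/2-3r\ge0.38\eta$, and so $\|\widehat d\|\le\frac43\|D\|$. Adding the two inequalities yields
$$\|\widehat d-D\|^2\le3r(\|\widehat d\|+\|D\|)\le7r\|D\|\le\kappa^2\|D\|^2 .$$
Moreover $\ell\alpha_t\|\widehat d\|^2=r\|\widehat d\|\le\|D\|^2$.

**Cost.** The target uses $O(T\Lambda V/r^2)=O(\kappa^{-6}N_0\Lambda)$ queries. There are at most $1+\rho T\le2\rho T$ refreshes, each using $O(K\rho^2\Lambda V/r^2)$ queries. ∎

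### B.2 Proof of Theorem 2

The expected number of queries is at most $T(1+Kq)$, and $T=O(N_0\Lambda)$.

**Concentration.** For the analysis, continue the recursion to time $T$ even after a stop. Define
$$\bar g_t=\sum_kw_{t,k}\nabla F_k(\theta_t),\qquad y_{t,i}=\rho\langle g_i(\theta_t),u_t\rangle,\qquad \beta=q\mu/\rho^2 .$$
Before clipping, $X_t$ has conditional mean $\mu\bar g_t$ and second moment at most $s_1=\mu^2V=\mu\eta/32$. Before clipping, $z_{t,i}$ has conditional mean $-\beta y_{t,i}$ and second moment at most $s_2=q\mu^2V/\rho^2=\beta\eta/32$.

The hypotheses of Lemma 1 are preserved by taking inner products with $u_t$ and by averaging with weights $w_t$. For large $C$ we have $\Lambda\ge\log(12KT^2/p)$. A union bound over $K+5$ sequences and at most $T^2$ intervals shows that, with probability at least $1-p$, the following hold for every $i$ and every interval, where $n$ is its length:
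$$\Big\|\sum(X_t-\mu\bar g_t)\Big\|,\ \ \Big|\sum\langle X_t-\mu\bar g_t,u_t\rangle\Big|\le ns_1+2\Lambda,\qquad \sum\|X_t\|^2\le2ns_1+2\Lambda, \tag{3}$$
$$\Big|\sum(z_{t,i}+\beta y_{t,i})\Big|,\ \ \Big|\sum\langle w_t,z_t+\beta y_t\rangle\Big|\le ns_2+2\Lambda,\qquad \sum_t\sum_kw_{t,k}z_{t,k}^2\le2ns_2+2\Lambda. \tag{4}$$
We work on this event. Note that $2\le\Lambda\le S\mu\eta/64$.

**The direction.** For every unit vector $e$,
$$\|u_{t+1}-e\|^2\le\|u_t-e\|^2+2\langle X_t,u_t-e\rangle+\|X_t\|^2 .$$
Summing and optimizing over $e$ gives $\sum\langle X_t,u_t\rangle\ge\|\sum X_t\|-2-\frac12\sum\|X_t\|^2$. For $n\le S$, (3) then yields
$$\mu\sum\langle\bar g_t,u_t\rangle\ge\Big\|\sum X_t\Big\|-2ns_1-4\Lambda\ge\Big\|\sum X_t\Big\|-\frac{S\mu\eta}8 .$$
Thus $\sum\langle\bar g_t,u_t\rangle$ is at least $-S\eta/8$ on any subinterval of a block. It is at least $3S\eta/8$ on a complete block that does not trigger the stop.

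An interval of $n$ executed iterations consists of $k$ blocks of the latter kind and at most two other pieces, each inside one block. Since $n\le(k+2)S$,
$$\sum\langle\bar g_t,u_t\rangle\ge\tfrac38n\eta-S\eta . \tag{5}$$

**The weights.** Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
$$\log w_{t+1,i}\ge\log w_{t,i}+z_{t,i}-\langle w_t,z_t\rangle-\sum_kw_{t,k}z_{t,k}^2-\frac2T .$$
All weights lie in $[1/(KT),1]$, and $\log(KT)+2\le\Lambda$. Summing and applying (4) gives
$$\beta\sum(\langle w_t,y_t\rangle-y_{t,i})\le4ns_2+7\Lambda.$$
The summand on the left equals $\langle\bar g_t-\nabla F_i(\theta_t),u_t\rangle$. Therefore
$$\sum\langle\bar g_t-\nabla F_i(\theta_t),u_t\rangle\le\frac{n\eta}8+\frac{S\eta}8\Big(1+\frac{\ell h}\epsilon\Big). \tag{6}$$

**Descent.** Subtract (6) from (5) and apply the descent lemma. Since $\ell\alpha/2\le\eta/160$ and $\alpha S\eta=\epsilon/(80\ell)$, every executed interval satisfies
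$$F_i(\theta_{t+n})-F_i(\theta_t)\le\frac{\epsilon}{80\ell}\Big(\frac98-\frac n{5S}\Big)+\frac h{640}\qquad\text{for all }i. \tag{7}$$
For $n=T$ the right side is less than $-\Delta$. Averaging over $i$ with weights $\widetilde w$ would contradict Assumption 1, so the algorithm stops earlier.

On the final block, (3) gives $\|\frac1S\sum\bar g_t\|\le\eta/2+\eta/16$. Let $\theta$ be the last iterate, or the last iterate whose index is a multiple of $10S$. It is within $10S\alpha=\eta/(8\ell)$ of every point of that block. Using the block average of the $w_t$ as weights, we get $\|D(\theta)\|\le\eta/2+\eta/16+\eta/8<\eta$.

**Setback.** Suppose $h\ge\epsilon/\ell$. By (7), the rise between two iterates is at most $h/64$. Each $F_i$ is $\sqrt V$-Lipschitz and $S\ge\sqrt V/\eta$, so the two partial segments add at most $2\alpha\sqrt V\le h/40$.

Now suppose $h=0$. Parametrize the segment between consecutive reported iterates by $[0,1]$. By (7), the derivative of $F_i$ along it has mean at most $-7\epsilon/(640\ell)$. By smoothness, this derivative differs from its mean by at most $\frac\ell2(\eta/(8\ell))^2=5\epsilon/(640\ell)$. It is therefore negative throughout. ∎

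## C Detailed proofs for the lower bounds

### C.1 Proof of Proposition 1

Let $\psi(x)=3x^2-2x^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $0\le\psi'\le3/2$, and $\psi'$ is $6$-Lipschitz. Define
$$\chi(x)=14\,\psi\Big(\frac{43-|x|}{42}\Big),\qquad b(x)=4\,\psi(1-|x|),\qquad y_\phi=y+\frac{2\pi\phi}3,$$
$$U_\phi(x,y)=\chi(x)\cos y_\phi+b(x)\sin^2y_\phi .$$
Both $\chi$ and $b$ have Lipschitz derivatives, with $|\chi'|\le1/2$ and $|b'|\le6$. We have $\chi=14$ on $|x|\le1$, and $b=0$ on $|x|\ge1$.

(a) The support and the bound $|U_\phi|\le18$ are immediate. The partial derivatives in $x$ and $y$ are bounded by $6$ and $18$. Almost everywhere, the second derivatives in $xx$, $xy$ and $yy$ are bounded by $24$, $6$ and $22$.

(b) For $|x|\ge1$ we have $|\partial_xU_\phi|\le1/2$, which suffices. For $|x|\le1$,
$$|\partial_yU_\phi|=|\sin y_\phi|\,|14-2b\cos y_\phi|\ge6|\sin y_\phi|\ge|b'|\sin^2y_\phi=|\partial_xU_\phi| .$$
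Hence $|-1+t\partial_xU_\phi|+|t\partial_yU_\phi|\ge1$, and the gradient has norm at least $1/\sqrt2$.

(c) Over the three phases, $\cos y_\phi$ averages to $0$ and $\sin^2y_\phi$ averages to $1/2$. The function in question is therefore $-x+b(x)/2$. It is $4$-Lipschitz, and it equals $1$ at $x=-1$ and $2$ at $x=0$. ∎

### C.2 The Hard Instances

Choose a height $H$ with $300\epsilon/(\rho\ell)\le H\le\Delta/120$. Put
$$a=3\eta,\qquad R=\frac Ha,\qquad M=\Big\lfloor\frac{\Delta}{120H}\Big\rfloor\ge\frac{\Delta}{240H},\qquad \sigma^2=\frac V{2200a^2}.$$
Write $\theta=R\cdot(x,y)$ and take $\theta_0=0$. Let $A(x)$ satisfy $A(0)=0$. Its derivative is $-1$ for $x\le100M$, is $0$ for $x\ge100M+1$, and is linear in between.

For $j\in[M]$, *strip $j$* is the set $100(j-1)\le x<100j$, with center $\bar x_j=100j-50$. The function $U_{j\phi}(x,y)=U_\phi(x-\bar x_j,y)$ is supported in strip $j$.

A *configuration* either leaves each strip empty or assigns it a task and phase $(i,\phi)$. If strip $j$ is assigned $(i,\phi)$, set $\omega_{ij\phi}=1/\pi_i$, where $\pi_i=\rho+(1-\rho)\widetilde w_i\ge\max\{\rho,\widetilde w_i\}$. All other entries of $\omega$ are zero. With independent standard Gaussians $\xi_{kj\phi}$, define
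$$L_k(\theta;\xi)=H\Big[A(x)+\sum_{j,\phi}(\omega_{kj\phi}+\sigma\xi_{kj\phi})\,U_{j\phi}(x,y)\Big].$$

**Lemma 3.** Every configuration satisfies Assumptions 1–2. Each $F_k$ is $20a$-Lipschitz, and $\|D\|\ge a/2>\eta$ wherever $x\le100M$. In a strip $j$ assigned $(i,\phi)$, we have $F_i=H(A+U_{j\phi})$.

*Proof.* In such a strip, $F_k=H(A+t_kU_{j\phi})$ with $t_i=1$, and $t_k=(1-\rho)\widetilde w_i/\pi_i\in[0,1]$ for $k\ne i$. Outside the assigned strips, $F_k=HA$. Convex combinations of the $F_k$, including $L_0$, have the same form. Proposition 1 now gives the Lipschitz bound and the bound on $\|D\|$. It also gives $L_0(0)-\inf L_0\le H(100M+19)\le\Delta$.

The gradient $g_k$ is Lipschitz with constant $31a/(\rho R)=279\epsilon/(\rho H)\le\ell$. Finally,
$$\mathbb E\|g_k(\theta;\xi)\|^2\le(20a/\rho)^2+3\cdot19^2a^2\sigma^2\le V,$$
because (1) implies $(20a/\rho)^2\le V/2$. ∎

We next simplify the oracle. A query outside the strips carries no information. The answer to a strong query in strip $j$ with weights $v$ is determined by the three numbers
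$$\textstyle\sum_kv_k(\omega_{kj\phi}+\sigma\xi_{kj\phi}),\qquad\phi=0,1,2 .$$
We give the method these numbers. By Gram–Schmidt, we may assume that $v$ is a unit vector orthogonal to the weights used earlier with the same strip and the same data. Given the past, the three numbers are then independent Gaussians with means $\sum_kv_k\omega_{kj\phi}$ and variance $\sigma^2$.

Let $N_{ij}$ be the sum of $v_i^2$ over all queries in strip $j$. A method of cost $N<\infty$ satisfies $\sum_{i,j}\mathbb EN_{ij}\le N$ under every configuration. The *transcript* consists of the method's random seed and all answers. It determines the trajectory.

**Lemma 4.** Let $P$ be the law of the transcript under a configuration with strip $j$ empty. Let $P'$ be its law when that strip is assigned $(i,\phi)$ instead. Then
$$\mathrm{KL}(P\|P')\le\iota\,\mathbb E_PN_{ij},\qquad\text{where }\iota=\frac{10^4\epsilon}{\rho^2V}.$$

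*Proof.* Only queries in strip $j$ are affected. For each of them, one Gaussian mean shifts by $v_i/\pi_i$. This contributes $v_i^2/(2\pi_i^2\sigma^2)\le\iota v_i^2$. The chain rule, applied up to the method's stopping time, sums these contributions. ∎

### C.3 Proof of Theorem 3

We show that for every admissible $H>h$, an $(\epsilon,h,p)$-correct method has cost
$$N\ge c\,\frac{KM}{\iota}\log\frac Mp . \tag{8}$$
The theorem follows by taking $H=300(h+\epsilon/(\rho\ell))$, which is admissible by (1) and gives $M=\Theta(\bar M)$.

Let $E_{j\phi}$ be the event that the trajectory reaches $x=\bar x_j$, and that $A+U_{j\phi}$ rises by at least $1$ between its first visits to $x=\bar x_j-1$ and $x=\bar x_j$. Lemma 3 and Proposition 1(c) give two facts.

- A successful trajectory crosses every strip. For each $j$, it therefore lies in $E_{j\phi}$ for some $\phi$.
- If strip $j$ has phase $\phi$, then $E_{j\phi}$ implies a setback of at least $H>h$.

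**The factor $\log(1/p)$.** Let $P_0$ be the law when all strips are empty. Choose $(i,j)$ with $\mathbb E_0N_{ij}\le N/(KM)$. By the first fact, $P_0(E_{j\phi})\ge0.3$ for some $\phi$. By the second, this event has probability at most $p$ once strip $j$ is assigned $(i,\phi)$. Lemma 4 and the data-processing inequality give
$$\frac{\iota N}{KM}\ge\mathrm{kl}(0.3,p)\ge c\log\frac1p. \tag{9}$$

**The factor $\log M$.** By (9), we may assume that $M$ exceeds a large constant. Draw the strips independently. Each is empty with probability $1/2$, and otherwise receives a uniform pair $(i,\phi)$. The likelihood of a transcript factorizes over strips, so the strips are also independent under the posterior.

Let $Q_{j\phi}$ be the posterior probability that strip $j$ is nonempty with phase $\phi$, and let $Q_j=\min_\phi Q_{j\phi}$. By the two facts, the posterior probability of success is at most $\prod_j(1-Q_j)\le\exp(-\sum_jQ_j)$. Success has probability at least $0.9$, so $\mathbb P(\sum_jQ_j>1)\le0.16$.

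With probability at least $1/2$, at least half of the strips are empty. With probability at least $1/3$, this happens and also $\sum_jQ_j\le1$. Applying Jensen's inequality on that event gives
$$\mathbb E\sum_{j\text{ empty}}\log\frac1{Q_j}\ge\frac M6\log\frac M2 . \tag{10}$$

For an upper bound, condition on a configuration in which strip $j$ is empty. Let $Y_{i\phi}$ be the likelihood ratio of assigning $(i,\phi)$ to this strip against leaving it empty, and put $\bar Y_\phi=\frac1K\sum_iY_{i\phi}$. Then
$$Q_{j\phi}=\frac{\bar Y_\phi}{3+\bar Y_0+\bar Y_1+\bar Y_2},\qquad \mathbb E\bar Y_\phi\le1 .$$
Concavity of the logarithm and Lemma 4 yield
$$\mathbb E\log\frac1{Q_{j\phi}}\le\log6+\frac1K\sum_i\mathbb E\log\frac1{Y_{i\phi}}\le\log6+\frac\iota K\sum_i\mathbb EN_{ij}.$$
Since $\log(1/Q_j)\le\sum_\phi\log(1/Q_{j\phi})$, the left side of (10) is at most $3M\log6+3\iota N/K$. Thus $N\ge cKM\log M/\iota$ for large $M$. Together with (9), this proves (8). ∎

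### C.4 Proof of Theorem 4

**Upper bound.** If $\ell h/\epsilon\le1+\lambda$, use Theorem 1 with $\kappa=1$. Otherwise use Theorem 2.

**Lower bound.** Theorem 3 gives $\Omega((n^*-1)N_0)$. For the remaining term, observe that a single-objective problem becomes a $K$-objective problem when all sample losses are made identical. Then every $F_i$ is that objective, and $D$ is its gradient. Lower bounds for $K=1$ and $\lambda=0$ therefore hold for all $K$ and $\lambda$. We call this the *single-objective reduction*.

For $h=0$, apply Theorem 3 directly and also through this reduction. By (1), $\bar M=\rho\ell\Delta/\epsilon\ge\sqrt{\ell\Delta/\epsilon}$. We obtain
$$N^*(\epsilon,0,p)\ge c\,(1+K\rho^3)N_0\log\frac{\ell\Delta}{\epsilon p}.$$
This matches Theorem 1 when $K$ is polynomial in $\ell\Delta/\epsilon$.

It remains to prove the bound $\widetilde\Omega(N_0)$ for general $h$. Take $f$ from Fact 3 with $\ell'=\ell/4$, variance $V/2$ and $\delta=5\eta$. To bound the gradients, define
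$$W=f-f(0)+2\Delta\ge\Delta,\qquad L=2\sqrt{\Delta W}.$$
Smoothness gives $\|\nabla f\|^2\le2\ell'(f-\inf f)\le2\ell'W$. We have $\nabla L=\sqrt{\Delta/W}\,\nabla f$, and almost everywhere
$$\nabla^2L=\sqrt{\Delta/W}\,\Big(\nabla^2f-\frac{\nabla f\nabla f^\top}{2W}\Big).$$
So $L$ is $\ell$-smooth, and $L(0)-\inf L\le(2\sqrt2-2)\Delta\le\Delta$. Multiplying the oracle's gradient by the known number $\sqrt{\Delta/W}$ gives an unbiased gradient of $L$. Its second moment is at most $\ell\Delta/2+V/2\le V$.

Run a correct method of cost $N$ on $L$, and abort it if it exceeds $3N$ queries. It succeeds with probability more than $1/2$. A successful output has $L\le L(0)+h\le4\Delta$. Hence $W\le4\Delta$ and $\|\nabla f\|\le2\eta$ there.

Perform $k=\lceil\log_2(\ell\Delta/\epsilon)\rceil$ independent runs. Replace an output by $0$ if the run was aborted or if $W>4\Delta$. All $k$ candidates now satisfy $\|\nabla f\|\le\sqrt{2\ell\Delta}$. Estimate each candidate's gradient from $\lceil kV/\epsilon\rceil$ samples, so that the largest error has mean at most $\eta$. The candidate with the smallest estimated norm satisfies
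$$\mathbb E\|\nabla f\|\le2\eta+2^{-k}\sqrt{2\ell\Delta}+2\eta\le5\eta .$$
Fact 3 gives $k(3N+1+\lceil kV/\epsilon\rceil)\ge cN_0$. Since $\ell\Delta/\epsilon\ge1/c_0$ is large, $N\ge cN_0/k$. ∎

## D CA distance and variance reduction

### D.1 Proof of Theorem 5

Use the instances of Section C.2 with $H=C_1\epsilon/(\rho\ell)$, where $C_1$ is a large absolute constant and $c_0$ is small in terms of $C_1$. Put $\alpha_t=0$ after the method stops.

Let $\tau$ be the first $t$ at which $x_t>100M$ or step $t$ is not $\kappa$-accurate. This is a stopping time. On a successful run, it is the first time that $x_t>100M$.

For $t<\tau$, Lemma 3 gives $\|\nabla F_k(\theta_t)\|\le40\|D(\theta_t)\|$. By the descent lemma and Definition 2, for every $k$,
$$\mathbb E_tF_k(\theta_{t+1})-F_k(\theta_t)\le-\alpha_t\Big(1-40\kappa-\frac12\Big)\|D(\theta_t)\|^2\le-\frac\ell4\,\mathbb E_t\|\theta_{t+1}-\theta_t\|^2 . \tag{11}$$

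**The empty configuration.** Here $F_k=L_0$, so summing (11) gives
$$\mathbb E_0\sum_{t<\tau}\|\theta_{t+1}-\theta_t\|^2\le4\Delta/\ell .$$
Call strip $j$ *finely crossed* if the first iterates with $x\ge\bar x_j-1$ and with $x\ge\bar x_j$ both exist and overshoot their lines by at most $1/16$.

On a successful run, a strip can fail to be finely crossed only because of a step before $\tau$ of length $Rs$ with $s>1/16$. Such a step spoils at most $s+2\le528s^2$ strips. The expected number of strips that are not finely crossed is thus at most
$$\frac M{10}+\frac{2112\,\Delta}{\ell R^2}\le\frac M{10}+O\Big(\frac M{C_1}\Big)\le\frac M4,$$
where we used $\Delta\le240HM$ and $R^2=H^2/(9\epsilon)$.

Consequently, at least $M/2$ strips are each finely crossed with probability at least $1/2$. Choose such a strip $j$ and a task $i$ with $\mathbb E_0N_{ij}\le2N/(KM)$.

Let $E_\phi$ be the event that strip $j$ is finely crossed and that $A+U_{j\phi}$ rises by at least $1/2$ between the two iterates above. By Proposition 1(c), on a fine crossing the rise averaged over the phases is at least $1-2\cdot4/16=1/2$. So $P_0(E_\phi)\ge1/6$ for some $\phi$.

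**One obstacle.** Now assign $(i,\phi)$ to strip $j$. Let $t_0$ be the first time that $x_t\ge\bar x_j-1$, and put
$$Z_t=\big(F_i(\theta_{t+1})-F_i(\theta_t)\big)\mathbf 1\{t_0\le t<\tau\}.$$
Since $F_i$ is $20a$-Lipschitz, (11) gives $\mathbb E_tZ_t\le-\nu\,\mathbb E_tZ_t^2$ with $\nu=\ell/(1600a^2)$. On a successful run, $E_\phi$ forces a partial sum of the $Z_t$ to reach $H/2$. By Fact 2, the probability of $E_\phi$ is at most
$$\frac1{10}+\frac2{\nu H}\le\frac1{10}+\frac{28800}{C_1}\le\frac18 .$$
Lemma 4 yields $2\iota N/(KM)\ge\mathrm{kl}(1/6,1/8)$. Thus $N\ge cK\rho^3N_0$. The single-objective reduction also gives $N\ge cN_0$. ∎

### D.2 Proof of Theorem 6

**Upper bound.** Run LDMGrad with $\kappa=1$ and the second estimator of Lemma 2. For the target, each gradient difference uses the same pair $(I,\xi)$ at both points. Consecutive iterates are $r/\ell$ apart, and consecutive refresh points are at most $2r/(\rho\ell)$ apart, so the lemma applies.

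The correctness argument of Section B.1 is unchanged. The cost is
$$O\Big(\Lambda\Big[\frac V{r^2}+\frac{T\sqrt V}r\Big]+K\Lambda\Big[\frac{\rho^2V}{r^2}+\rho T\,\frac{\rho\sqrt V}r\Big]\Big)=O\Big((1+K\rho^2)\frac{\ell\Delta\sqrt V}{\epsilon^{3/2}}\Lambda\Big),$$
where we used $\sqrt{V\epsilon}\le\ell\Delta$.

**Lower bound.** Take $H=6\sqrt{V\epsilon}/\ell$, so that $R=2\sqrt V/\ell$. This height is admissible by (1) and the condition $\epsilon V\le c_0\ell^2\Delta^2$.

At any two points, at most six of the functions $U_{j\phi}$ have a nonzero gradient. Using $(20a/\rho)^2\le V/2$, we obtain
$$\frac{\mathbb E\|g_k(\theta;\xi)-g_k(\theta';\xi)\|^2}{\|\theta-\theta'\|^2}\le\frac{(31a/\rho)^2+6\cdot30^2a^2\sigma^2}{R^2}\le\frac{4V}{R^2}=\ell^2 .$$
The hard instances are therefore mean-square smooth. Bound (8) permits the reuse of data, and here $M=\Theta(\ell\Delta/\sqrt{V\epsilon})$. It gives
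$$N\ge cK\rho^2\,\ell\Delta\sqrt V\,\epsilon^{-3/2}.$$
The single-objective reduction gives the same bound with $K\rho^2$ replaced by $1$. ∎
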